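# Safe Multi-Agent Source Seeking with Square-Root Regret and Generically Optimal Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multi-agent source seeking on a finite environment, where linear safety constraints depend on the unknown field. The agents start from distinct safe cells, and the noise is Gaussian with known covariance. Regret is measured against the best configuration reachable through strictly safe cells. Ji, Zhu and Du stated an $\mathcal O(\sqrt K\log K)$ regret bound for this model. We give one algorithm that is safe with probability $1-\delta$, has $\mathcal O(\sqrt K)$ regret on every field, and has expected regret at most $(C^\star+o(1))\log K$ on every field outside finitely many hyperplanes. Here $C^\star$ is the value of a linear program. When $\delta\to0$ and $\log(1/\delta)=o(\log K)$, this constant is exactly optimal among safe policies with sub-polynomial regret on such fields. A corridor example shows that the second condition on $\delta$ cannot be relaxed. It also shows that an $\mathcal O(\sqrt K)$ guarantee must carry an additive term of order $\epsilon^{-4}$ in the unknown safety margin $\epsilon$, which our bound matches up to logarithmic factors.

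**Keywords:** source seeking; safe exploration; side observations; instance-optimal regret

## 1. Introduction

Source seeking asks a team of mobile sensors to locate the peaks of an unknown field, such as the concentration of a leaking gas. Classical methods follow estimated gradients [1]. Bandit methods steer the agents by confidence bounds and need no concavity of the field [2]. Building on safe linear bandits [3], Ji, Zhu and Du [4] added safety constraints that depend on the field itself, so that a cell must be inspected from a distance before it is entered. Their main theorem bounds the regret of their SafeSearch algorithm after $K$ steps by $\mathcal O(\sqrt K\log K)$. The bound contains a factor $N^{3/2}$ for $N$ cells, and no lower bound is given.

Growing a safe region from a seed has mostly been analyzed through sample complexity, for one agent in [5] and for teams in [6]. Cumulative regret is treated in [7] under a monotonicity assumption, and in [8], with square-root bounds, for constrained Markov decision processes. Logarithmic regret [9] and asymptotically sharp identification [10] are available when unsafe arms may be played during learning.

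Without safety constraints, the optimal coefficient of $\log K$ is given by the program of Graves and Lai [11]. It has been attained for structured and linear bandits [12, 13] and studied under side observations [14, 15]. These algorithms sample arms freely to estimate the instance, so they do not apply here. In our problem, part of the field may stay hidden behind unsafe cells forever. The agents must then keep checking that those cells really are unsafe, since a better source could lie behind them.

In this paper, we determine what this checking costs in the model of [4]. Our results are as follows.

1. On every field, our algorithm has regret $\mathcal O(\sqrt K)$, with a coefficient that depends on neither the gaps nor the safety margin (Theorem 1).
2. On generic fields, the same algorithm has expected regret at most $(C^\star+o(1))\log K$. If $\delta\to0$ and $\log(1/\delta)=o(\log K)$, no safe consistent family of policies does better (Theorem 2). For lower thresholds and isotropic noise, $C^\star$ is the value of a polynomial-size program that makes every path to a better source statistically long (Proposition 3).
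3. On a corridor, the dependence on the margin is optimal up to logarithmic factors, and the condition $\log(1/\delta)=o(\log K)$ is necessary (Theorem 3 and Corollary 2).

Our benchmark requires strictly safe paths, whereas [4] allows equality in the constraints. Remark 1 shows that no safe policy can dispense with strictness. To our knowledge, neither an exact regret constant nor a margin lower bound was known for this model.

Several ingredients are borrowed. The reachability closure and its expansion follow [4, 5]. Alternating a likelihood test with a plug-in allocation follows [12, 13], and our bound on the test statistic is of the type in [16]. The optimistic index adapts MOSS [17], with a counting argument in the spirit of [18]. Combining worst-case and asymptotic guarantees has precedents in [19, 20]. Stopping a change of measure at the first risky action also appears in [21], and the margin trade-off resembles the cost of adaptation in [22].

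## 2. Problem Formulation and Preliminaries

### 2.1. Agents, Constraints and Measurements

There are $I$ agents on a set $\mathcal E$ of $N\ge2$ cells, and an unknown field $\phi\in(0,\infty)^N$. A configuration $\mathbf p\in\mathcal E^I$ has value
$$F_\phi(\mathbf p)=\sum_{s\in\{\mathbf p[1],\dots,\mathbf p[I]\}}\phi(s).$$
Cell $s$ is safe for agent $i$ if $b_i\phi(s)\ge c$, where $b_i,c\in\mathbb R$ are known. The initial cells $\mathbf p_0[i]$ are distinct and known to be safe. Let $\Phi\neq\emptyset$ be the set of fields consistent with this knowledge.

Call agent $i$ *free* if $c\le0\le b_i$. Every other agent has a threshold $h_i=c/b_i>0$, which is a lower threshold if $c>0$ and an upper threshold if $c<0$. Its *margin* at value $y$ is $m_i(y)=(b_iy-c)/|b_i|$. For free agents we set $m_i\equiv+\infty$.

A *post* is a pair $a=(i,s)$, and we identify a configuration with its $I$ posts. From cell $s$, an agent measures a known range $\mathcal R(s)\subseteq\mathcal E$. For a set $Q$ of cells or posts, $\mathcal R(Q)$ is the union of their ranges. At step $k=1,2,\dots$ the team chooses $\mathbf p_k$. Each post $a\in\mathbf p_k$ returns $H_a\phi$ plus noise, where $H_a$ selects the coordinates in its range. As in [4], measurements are shared and relocation takes one step.

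**Assumption 1.** *Every cell satisfies $s\in\mathcal R(s)$.*

**Assumption 2.** *The noise at post $a$ is $\mathcal N(0,V_a)$, independently across agents and steps. The covariances are known and satisfy $0\prec V_a\preceq\bar v\mathbf I$.*

Both assumptions stand throughout. A policy is *$\delta$-safe* if, for every $\phi\in\Phi$, the probability that some agent ever occupies a cell unsafe for it is at most $\delta$.

Let $\alpha\le N$ be the greatest length of a sequence of cells in which no term lies in the range of an earlier term. For symmetric ranges, $\alpha$ is the independence number of the sensing graph.

### 2.2. Reachable Posts and Regret

Let $\mathcal A_0$ consist of the initial posts and all posts of free agents.

**Definition 1.** *For a set $Q$ of posts, $\langle Q\rangle$ is the smallest set $\mathcal A\supseteq\mathcal A_0$ containing every post of $Q$ whose cell lies in $\mathcal R(\mathcal A)$. For $\epsilon>0$, put*
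$$\mathcal A(\phi)=\langle\{(i,s):m_i(\phi(s))>0\}\rangle,\qquad \mathcal A_\epsilon(\phi)=\langle\{(i,s):m_i(\phi(s))\ge\epsilon\}\rangle .$$

The benchmark and the regret are
$$F^\star(\phi)=\max_{\mathbf p\subseteq\mathcal A(\phi)}F_\phi(\mathbf p),\qquad R_K=\sum_{k=1}^K\big(F^\star(\phi)-F_\phi(\mathbf p_k)\big)_+ .$$
Each step costs at most $B=I\max_s\phi(s)$. We say that $\phi$ *has margin $\epsilon$* if some optimal configuration lies in $\mathcal A_\epsilon(\phi)$. By finiteness, every field has some positive margin. If the measurable path assumed in [4] is strictly safe, then $F^\star(\phi)$ is the global constrained optimum used there.

**Remark 1.** Strictness is necessary. Take one agent starting at cell 1, with $b_1=c=1$, $\mathcal R(1)=\{1,2\}$ and $\mathcal R(2)=\mathcal R(3)=\{2,3\}$. The field $(2,1,3)$ satisfies the assumptions of [4]. The probability of leaving cell 1 within $K$ steps is a continuous function of $(\phi(1),\phi(2))$ alone. For a $\delta$-safe policy it is at most $\delta$ on each field $(2,y,y)$ with $y<1$, and hence on $(2,1,3)$. So the regret against cell 3 equals $K$ with probability at least $1-\delta$.

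## 3. Safety-Constrained Estimation

### 3.1. Construction of the Confidence Bounds

Fix $\delta\in(0,1)$ and put $L=\lceil\log(16N/\delta)\rceil\ge4$. Let $n_k(s)$ be the number of readings of cell $s$ before step $k$, and let $\widehat\phi_k(s)$ be their average (zero if there are none). We use one width for safety and another for optimism:
$$w(n)=\sqrt{\frac{4\bar v\,(L+2\log\log_2(2n))}{n}},\qquad u_k(n)=\sqrt{\frac{4\bar v\,(L+\log(Ik/n))}{n}} .$$
Both are infinite at $n=0$. The function $w$ decreases on $[1,\infty)$, and $u_k$ decreases on $(0,Ik]$. For positive integers $y,n$ we have $\log_2(2yn)\le y\log_2(2n)$ and $1+\frac12\log y\le\sqrt y$. Since $L\ge4$, it follows that
$$w(yn)\le y^{-1/4}w(n),\qquad w(L)\le\sqrt{8\bar v}.\tag{1}$$

Let $T_k(a)$ be the number of uses of post $a$ before step $k$, and let $\bar z_k(a)$ be its average measurement. For nonnegative weights $x$ on posts, define
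$$\|y\|_x^2=\tfrac12\sum_a x_a\,|V_a^{-1/2}H_ay|^2,\qquad Z_k(\psi)=\tfrac12\sum_aT_k(a)\,|V_a^{-1/2}(\bar z_k(a)-H_a\psi)|^2 .$$
The map $\|\cdot\|_x$ is a seminorm, and the triangle inequality gives
$$\|\psi-\phi\|_{T_k}\le\sqrt{Z_k(\psi)}+\sqrt{Z_k(\phi)}.\tag{2}$$
Finally, set $D=IN^2$, $\ell_k=4+\log k$ and
$$\beta_k=\frac{\ell_k}{\ell_k-2}\big(\log k+(4D+2)\log\ell_k+L\big).$$

The noise enters our analysis through four random quantities:

- $X$, the least positive integer with $|\widehat\phi_k(s)-\phi(s)|\le Xw(n_k(s))$ for all $k,s$;
- $E_k=\max_s\big(|\widehat\phi_k(s)-\phi(s)|-u_k(n_k(s))\big)_+$;
- $\mathcal M$, the number of steps $k$ with $Z_k(\phi)>\beta_k$;
- $Y=\sup_k\big(Z_k(\phi)-(8D+4)\log\ell_{2k}\big)_+$.

**Proposition 1.** *Under any policy:*

*(i) $\mathbb P(X>y)\le\frac\delta4e^{-4(y^2-1)}$ for integers $y\ge1$;*

*(ii) $\mathbb E E_k\le\delta\sqrt{\bar v/(Ik)}$;*

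*(iii) $\mathbb E\mathcal M\le\delta/32$, and $\mathbb P(Y>y)\le e^{-y/2}$ for $y\ge0$.*

*Proof.* Order the readings of a cell by step and then by agent. Let $S_n$ be the sum of their first $n$ noises. Ville's inequality for the exponential supermartingale gives
$$\mathbb P(\exists n\le m:|S_n|\ge t)\le2e^{-t^2/(2\bar vm)}.\tag{3}$$

(i) If $2^{l-1}\le n<2^l$, then $(ynw(n))^2\ge2\bar v2^l(y^2L+2\log l)$. Summing (3) over $l\ge1$ and over cells gives $\mathbb P(X>y)\le4Ne^{-y^2L}$, which implies the claim.

(ii) The function $nu_k(n)$ increases on $[1,Ik]$. Let $m\le Ik$ be a power of two. By (3), the probability that $|S_n|>n(u_k(n)+y)$ for some $n\in[m,2m)$ with $n\le Ik$ is at most $2e^{-L}\frac m{Ik}e^{-my^2/(4\bar v)}$. Integrating over $y\ge0$ and summing gives
$$\mathbb EE_k\le\frac{2Ne^{-L}\sqrt{\pi\bar v}}{Ik}\sum_m\sqrt m\le13Ne^{-L}\sqrt{\frac{\bar v}{Ik}}\le\delta\sqrt{\frac{\bar v}{Ik}} .$$

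(iii) Realize the noise by drawing in advance an independent sequence for each post. After whitening, we have at most $D$ independent standard Gaussian random walks. For each walk let $U=\max_{n\le k}S_n^2/(2n)$, and let $U^{(k)}$ be the sum of these maxima. Then $Z_k(\phi)\le U^{(k)}$.

Write $\ell=\ell_k$ and $\theta=1-1/\ell$. At most $1+\ell\log k\le\ell^2$ intervals $(\theta^{l+1}k,\theta^lk]$ cover $[1,k]$. Applying (3) with unit variance on each gives $\mathbb P(U>y)\le2\ell^2e^{-\theta y}$. Hence $\mathbb Ee^{(1-2/\ell)U}\le1+2\ell^3\le\ell^4$. By independence,
$$\mathbb P(U^{(k)}>y)\le\ell_k^{4D}e^{-(1-2/\ell_k)y}.$$
Thus $\mathbb E\mathcal M\le e^{-L}\sum_k1/(k\ell_k^2)\le e^{-L}\le\delta/32$. Since $U^{(k)}$ is nondecreasing, rounding $k$ up to a power of two gives $\mathbb P(Y>y)\le e^{-y/2}\sum_{m\ge0}\ell_{2^m}^{-2}\le e^{-y/2}$. □

### 3.2. Growing the Safe Region

The certified set at step $k$ is
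$$\mathcal S_k=\big\langle\{(i,s):m_i(\widehat\phi_k(s))>w(n_k(s))\}\big\rangle.\tag{4}$$
It is recomputed at every step, so a false certificate can be withdrawn. Put
$$n_\epsilon=\min\{n\ge1:w(n)<\epsilon/2\}=\mathcal O\Big(1+\frac{\bar v}{\epsilon^2}\big(L+\log\log(e+\bar v/\epsilon^2)\big)\Big).$$
For a given $\epsilon$, call a cell *resolved* once it has $X^4n_\epsilon$ readings.

**Proposition 2.** *(i) If $X=1$, then $\mathcal S_k\subseteq\mathcal A(\phi)$ for all $k$.*

*(ii) Suppose that every cell of $\mathcal R(\mathcal S_k)$ is resolved at step $k$. Then $\mathcal A_\epsilon(\phi)\subseteq\mathcal S_{k'}$ for all $k'\ge k$. If also $|m_i(\phi(s))|\ge\epsilon$ for all $i,s$, then $\mathcal S_{k'}=\mathcal A(\phi)$.*

*Proof.* Statement (i) holds because each finite $m_i$ is 1-Lipschitz.

For (ii), inequality (1) gives $(X+1)w(n_k(s))<\epsilon$ at a resolved cell. A post there passes the inequality in (4) if its margin is at least $\epsilon$, and fails it if its margin is at most $-\epsilon$.

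Generate $\mathcal A_\epsilon(\phi)$ from $\mathcal A_0$ one post at a time. If the posts so far lie in $\mathcal S_k$, the next one is at a cell of $\mathcal R(\mathcal S_k)$, so it passes and lies in $\mathcal S_k$. Hence $\mathcal A_\epsilon(\phi)\subseteq\mathcal S_k$, and all of $\mathcal R(\mathcal A_\epsilon(\phi))$ is resolved. The same induction therefore works at later steps.

Under the additional hypothesis, $\mathcal A_\epsilon(\phi)=\mathcal A(\phi)$, and no other post located in $\mathcal R(\mathcal A(\phi))$ passes. This gives equality. □

## 4. Development of the PlanSearch Framework

We first identify the information that the agents must collect, and then give an algorithm that collects it safely.

### 4.1. The Cost of Excluding a Better Source

**Definition 2.** *A field $\phi\in\Phi$ is generic if it satisfies no relation*
$$\sum_s\sigma_s\phi(s)=h_{i_1}+\dots+h_{i_l},\qquad\sigma\in\{-1,0,1\}^N\setminus\{0\},\quad0\le l\le I,$$
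*where thresholds may repeat.*

This excludes finitely many hyperplanes. Fix a generic $\phi$ and write $\mathcal A=\mathcal A(\phi)$. No margin vanishes, and all optimal configurations occupy the same cell set $P^\star$. Fix one of them, $\mathbf p^\star$.

The cell sets that can be matched to distinct agents through $\mathcal A$ are the independent sets of a matroid [23]. Its rank is $I$ because of $\mathbf p_0$. Since $\phi>0$, we have $|P^\star|=I$.

Let $\mathcal A^-$ be the set of posts of $\mathcal A$ located outside $P^\star$. For $a\in\mathcal A$ put
$$\Delta_a=F^\star(\phi)-\max\{F_\phi(\mathbf p):a\in\mathbf p\subseteq\mathcal A\}.$$
This is zero on $\mathbf p^\star$ and positive on $\mathcal A^-$. The fields that look identical from the sources but offer a higher value form the set
$$\Lambda=\{\psi\in\Phi:\ \psi=\phi\text{ on }\mathcal R(P^\star),\ F^\star(\psi)>F^\star(\phi)\}.$$
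Our constant is the value of the following program, whose constraints are linear in $x$:
$$C^\star(\phi)=\inf\Big\{\sum_{a\in\mathcal A^-}\Delta_ax_a:\ x\in\mathbb R_+^{\mathcal A^-},\ \|\psi-\phi\|^2_x\ge1\ \ \forall\psi\in\Lambda\Big\}.\tag{5}$$

A field close enough to $\phi$ on $\mathcal R(\mathcal A)$ has the same reachable posts and optimal cells. So every $\psi\in\Lambda$ differs from $\phi$ by at least a fixed amount somewhere on $\mathcal R(\mathcal A^-)$. Consequently $C^\star<\infty$.

The first lemma explains why (5) needs only one variable per post, although there can be $N^I$ configurations.

**Lemma 1.** *For generic $\phi$ and every $\mathbf p\subseteq\mathcal A$, we have $F^\star(\phi)-F_\phi(\mathbf p)\ge\sum_{a\in\mathbf p\cap\mathcal A^-}\Delta_a$.*

*Proof.* For each agent $i$ with $\mathbf p[i]\notin P^\star$, start a chain at $i_0=i$. As long as $\mathbf p^\star[i_l]$ is occupied in $\mathbf p$, choose $i_{l+1}$ with $\mathbf p[i_{l+1}]=\mathbf p^\star[i_l]$. Each $i_{l+1}$ determines $i_l$, and $i_0$ cannot be a successor. So the chains are finite and disjoint. The last agent of each chain leaves a source $s_i\in P^\star$ empty in $\mathbf p$, and these sources are distinct.

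Use $\mathbf p$ on the chain of $i$ and $\mathbf p^\star$ elsewhere. This configuration lies in $\mathcal A$ and occupies $(P^\star\setminus\{s_i\})\cup\{\mathbf p[i]\}$. Hence $\Delta_{(i,\mathbf p[i])}\le\phi(s_i)-\phi(\mathbf p[i])$. Sum over the chains and use $F_\phi(\mathbf p)\le F^\star(\phi)-\sum_i\phi(s_i)+\sum_i\phi(\mathbf p[i])$. □

The agents never know $\phi$ exactly on $\mathcal R(P^\star)$. Before committing to a cell set $P$, they must therefore exclude the larger family
$$\mathrm{Alt}(P)=\Big\{\psi\in\Phi:F^\star(\psi)>\sum_{s\in P}\psi(s)\Big\}.$$
Although $F^\star$ is discontinuous, this does not raise the optimal cost.

**Lemma 2.** *For generic $\phi$ and every $\eta>0$, there is $x^\eta\in\mathbb R_+^{\mathcal A}$ with $\sum_a\Delta_ax^\eta_a\le C^\star+\eta$ and $\|\psi-\phi\|_{x^\eta}\ge1$ for all $\psi\in\mathrm{Alt}(P^\star)$.*

*Proof.* Slightly scale up a nearly optimal point of (5). This gives $x$ of cost at most $C^\star+\eta$ with $\|\psi-\phi\|_x\ge\theta>1$ on $\Lambda$. Let $x^M$ add weight $M$ to each post of $\mathbf p^\star$, which leaves the cost unchanged. Suppose that for every integer $M\ge1$ some $\psi_M\in\mathrm{Alt}(P^\star)$ has $\|\psi_M-\phi\|_{x^M}<1$.

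Then $\psi_M\to\phi$ on $\mathcal R(P^\star)$. Let $\psi'_M\in\Phi$ equal $\phi$ there and $\psi_M$ elsewhere. No margin of $\phi$ vanishes, so $\mathcal A(\psi'_M)=\mathcal A(\psi_M)$ for large $M$. Along a subsequence, one configuration $\mathbf q$ is optimal for all $\psi_M$. Its cell set $Q$ differs from $P^\star$, and $d_M=F^\star(\phi)-F_{\psi'_M}(\mathbf q)$ satisfies $\limsup d_M\le0$.

If $Q\subseteq\mathcal R(P^\star)$, then $\mathbf q\subseteq\mathcal A$ and $d_M$ is a positive constant, which is impossible. So $Q'=Q\setminus\mathcal R(P^\star)$ is nonempty. We now construct, along a subsequence, fields $\psi''_M\in\Lambda$ with $\psi''_M-\psi_M\to0$.

If $d_M<0$ infinitely often, take $\psi''_M=\psi'_M$. Otherwise $d_M\to0$. The values of $\psi'_M$ on $Q'$ are then bounded, and we may assume that they converge. Their limits sum to $\sum_{P^\star}\phi-\sum_{Q\setminus Q'}\phi$. This is a nontrivial combination because $|Q\setminus Q'|<I$. By genericity, one of the limits is not a threshold. Raise that cell by $d_M+1/M$. For large $M$ no margin changes sign, and the resulting field $\psi''_M$ lies in $\Lambda$.

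In both cases $\theta\le\|\psi''_M-\phi\|_x\le1+o(1)$, a contradiction. Hence some $x^M$ has the required properties. □

In the setting simulated in [4], program (5) becomes a shortest-path interdiction problem in the sense of [24].

**Proposition 3.** *Let $\phi$ be generic, $c>0$ and $V_{(i,s)}=v_i\mathbf I$. Put $h=\min_ih_i$ and $\phi_\star=\min_{P^\star}\phi$. Set $\omega_s=\infty$ on $\mathcal R(P^\star)$, with $\infty\cdot0=0$, and elsewhere set*
$$\omega_s=\sum_{(i,t)\in\mathcal A^-:\ s\in\mathcal R(t)}\frac{x_{(i,t)}}{2v_i}.$$
*Then $x\ge0$ is feasible in (5) if and only if*
$$\sum_{l<m}\omega_{s_l}\big(h-\phi(s_l)\big)_+^2+\omega_{s_m}\big(\phi_\star-\phi(s_m)\big)_+^2\ge1\tag{6}$$
*for every path of distinct cells with $s_0$ initial, $s_{l+1}\in\mathcal R(s_l)$ and $s_m\notin P^\star$. Consequently, $C^\star$ is the value of a linear program with at most $IN+N$ variables and $\mathcal O(N^2)$ constraints.*

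*Proof.* If $\psi\in\Lambda$, its optimal configuration occupies some $t\notin P^\star$ with $\psi(t)>\phi_\star$. This cell ends a path on which $\psi\ge h$. Thus $\|\psi-\phi\|_x^2$ is at least the left side of (6) for that path.

Conversely, take a path for which the left side is finite. Raise each $s_l$ with $l<m$ and $\phi(s_l)<h$ to $h+\eta$. If $\phi(s_m)<\phi_\star$, raise it to $\phi_\star+\eta$. Finiteness means that $\mathcal R(P^\star)$ is untouched. An agent with threshold $h$ can traverse the path, and the agent at the weakest source can then move to $s_m$. So the new field lies in $\Lambda$, and letting $\eta\to0$ gives (6).

Finally, (6) holds for all paths exactly when there are numbers $d_s$, nonpositive at initial cells, with
$$d_t\le d_s+\omega_s(h-\phi(s))_+^2\quad(t\in\mathcal R(s)),\qquad d_s+\omega_s(\phi_\star-\phi(s))_+^2\ge1\quad(s\notin P^\star).$$
Constraints with an infinite term are dropped. One direction follows by telescoping. For the other, take shortest-path distances truncated at one. □

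**Remark 2.** Consider four cells in a row and one agent, starting at cell 1, that measures its own and adjacent cells. If $\phi$ is generic and $\phi(1)>\phi(2)>h>\phi(3)$, then
$$C^\star=\frac{2v_1(\phi(1)-\phi(2))}{(h-\phi(3))^2}.$$
Both reachable cells are visible from the source. The entire logarithmic cost comes from confirming that cell 3 blocks the way to cell 4.

### 4.2. The PlanSearch Algorithm

At step $k$, let $\widehat{\mathbf p}_k$ maximize $F_{\widehat\phi_k}$ over configurations in $\mathcal S_k$, and let $\widehat P_k$ be its cell set. Ties are broken by fixed measurable rules.

Planned exploration proceeds in blocks $j=1,2,\dots$. Suppose that block $j$ is opened at step $k$. For each $a\in\mathcal S_k$, let $\mathbf q_a$ maximize $F_{\widehat\phi_k}$ over configurations in $\mathcal S_k$ that contain $a$. Put $\widehat\Delta_a=F_{\widehat\phi_k}(\widehat{\mathbf p}_k)-F_{\widehat\phi_k}(\mathbf q_a)$, and choose
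$$x^j\in\arg\min\Big\{\sum_a\widehat\Delta_ax_a:\ x\in[0,j^{1/8}]^{\mathcal S_k},\ \|\psi-\widehat\phi_k\|_x\ge1\ \ \forall\psi\in\mathrm{Alt}(\widehat P_k)\Big\}.\tag{7}$$
Set $x^j=0$ if (7) is infeasible. The block is a queue containing $\lceil j^2Lx^j_a\rceil+jL$ copies of each $\mathbf q_a$. Its length is at most $3INj^3L$.

> **Algorithm 1: PlanSearch** (parameters $\delta\in(0,1)$ and $\rho>0$)
>
> At step $k$, perform the first action that applies.
>
> 1. **Commit.** If $Z_k(\psi)>\beta_k$ for all $\psi\in\mathrm{Alt}(\widehat P_k)$, use $\widehat{\mathbf p}_k$.
> 2. **Plan.** If fewer than $\rho\sqrt{Lk}$ planning steps have been taken, remove and use the next configuration in the queue. If the queue is empty, first open the next block.
> 3. **Survey.** If fewer than $\rho\sqrt{Lk}$ survey steps have been taken, pick a least-read cell of $\mathcal R(\mathcal S_k)$. Use a configuration in $\mathcal S_k$ that measures it.
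> 4. **Search.** Use a configuration in $\mathcal S_k$ maximizing $F_{\overline\mu_k}$, where $\overline\mu_k(s)=\widehat\phi_k(s)+u_k(n_k(s))$.

The algorithm needs neither the horizon, the margin, nor a bound on the field.

### 4.3. Performance Analysis

We prove two pathwise bounds. The first holds for every field.

**Lemma 3.** *If $\phi\in\Phi$ has margin $\epsilon$, then Algorithm 1 satisfies*
$$R_K\le16\sqrt{\bar vI\alpha LK}+2I\sum_{k\le K}E_k+B\Big(\mathcal M+2\rho\sqrt{LK}+2+\frac{N^2X^8n_\epsilon^2}{\rho^2L}+\alpha I\Big).$$

*Proof.* A commit step with positive regret has $\phi\in\mathrm{Alt}(\widehat P_k)$, and hence $Z_k(\phi)>\beta_k$. There are at most $\mathcal M$ such steps. Planning and survey steps each number at most $\rho\sqrt{LK}+1$. It remains to treat the search steps.

At most $NX^4n_\epsilon$ surveys pick an unresolved cell. Any other survey occurs under the hypothesis of Proposition 2(ii). A search at step $k$ is preceded by at least $\rho\sqrt{Lk}$ surveys. So $\mathcal S_k$ contains an optimal configuration at every search step with $k>N^2X^8n_\epsilon^2/(\rho^2L)$. We charge $B$ to each earlier search step.

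We next use a counting fact. If each term of a sequence of cells lies in the ranges of fewer than $m$ earlier terms, then the sequence has length at most $\alpha m$. Indeed, color the terms greedily with $m$ colors so that no term is in the range of an earlier term of its own color. Each color class has size at most $\alpha$.

Apply this fact to the steps at which some occupied cell has fewer than $I$ readings, choosing one such cell per step. There are at most $\alpha I$ of these steps, and we charge $B$ to each. At every remaining search step the maximal index is finite, and optimism gives
$$F^\star(\phi)-F_\phi(\mathbf p_k)\le2\sum_iu_K\big(n_k(\mathbf p_k[i])\big)+2IE_k .$$

Order the pairs $(k,i)$ of these steps lexicographically. For an integer $m\ge I$, a pair with $n_k(\mathbf p_k[i])\le m$ has its cell measured by at most $m+I-1<2m$ earlier pairs. So there are at most $2\alpha m$ such pairs, and the $j$-th smallest count is at least $j/(2\alpha)$. Therefore
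$$\sum_{k,i}u_K\big(n_k(\mathbf p_k[i])\big)\le\int_0^{IK}u_K\Big(\frac y{2\alpha}\Big)dy\le2\sqrt{8\bar v\alpha IK\,(L+\log(2\alpha)+2)}\le8\sqrt{\bar vI\alpha LK}.$$
The middle step is Jensen's inequality for the density proportional to $y^{-1/2}$, under which $\log(IK/y)$ has mean 2. The last step uses $2e^2\alpha\le16N$. □

The second bound shows that, on a generic field, survey and search steps eventually stop and the blocks pay the price in (5).

**Lemma 4.** *Let $\phi$ be generic, let $\zeta>0$, and put $W=X^{32}+Y$. There is a constant $\kappa$, depending only on $\phi,\zeta,\rho$ and the model, such that for all $K$ and $\delta$ Algorithm 1 satisfies*
$$R_K\le(C^\star+\zeta)\log K+\kappa LW^3+B\mathcal M .$$

*Proof.* Fix $\eta\in(0,1/2)$, to be chosen at the end. The constants $\kappa$ below may change from line to line. They never depend on $K$, $\delta$ or the noise.

*Step 1: late blocks use accurate estimates.* Choose $\epsilon>0$ below all $|m_i(\phi(s))|$. By (1), $n_\epsilon\le\kappa L$. A completed block with $jL\ge X^4n_\epsilon$ resolves all of $\mathcal R(\mathcal S_k)$, where $k$ is its opening step. Among the first $N+1$ blocks with such indices, one must therefore open with $\mathcal R(\mathcal S_k)$ already resolved. From then on $\mathcal S_k=\mathcal A$, by Proposition 2(ii).

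At the opening of each later block $j$, every cell of $\mathcal R(\mathcal A)$ has at least $(j-1)L$ readings. By (1),
$$e_j:=\max_{\mathcal R(\mathcal A)}|\widehat\phi_k-\phi|\le4\sqrt{\bar v}\,Xj^{-1/4}.$$
Hence there is an integer $j_0\le\kappa X^8$ such that the following hold whenever a block $j\ge j_0$ is opened:

- $\mathcal S_k=\mathcal A$ and $\widehat P_k=P^\star$;
- every $x$ in the box of (7) has $\|\widehat\phi_k-\phi\|_x\le\eta$ and $2Ie_j\sum_ax_a\le\eta$;
- the box contains $x^\eta/(1-\eta)^2$, with $x^\eta$ from Lemma 2;
- $BIN(1+jL)\le\eta j^2L$.

*Step 2: cost and information of a late block.* Let $j\ge j_0$. By the triangle inequality, $x^\eta/(1-\eta)^2$ is feasible in (7). A second application gives
$$\|\psi-\phi\|_{x^j}\ge1-\eta\qquad\forall\psi\in\mathrm{Alt}(P^\star).\tag{8}$$
We also have $F^\star(\phi)-F_\phi(\mathbf q_a)\le\widehat\Delta_a+2Ie_j$ and $\widehat\Delta_a\le\Delta_a+2Ie_j$. By optimality of $x^j$, and counting the rounding and the extra copies, the regret of block $j$ is at most $C_\eta j^2L$, where
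$$C_\eta=\frac{C^\star+\eta}{(1-\eta)^2}+3\eta .$$

*Step 3: number of blocks.* Let $J=J_K$ be the number of blocks opened by step $K$. Suppose that $J\ge j_0$ and that block $J$ opened at step $k$. The commit test failed then, so some $\psi\in\mathrm{Alt}(P^\star)$ has $Z_k(\psi)\le\beta_k$. All earlier blocks were complete. By (8) and (2),
$$(1-\eta)^2L\sum_{j_0\le j<J}j^2\le(1+\eta)\beta_k+(1+\eta^{-1})Z_k(\phi)\le(1+2\eta)\log K+\kappa(L+Y).$$
The last step uses $\beta_k\le\log k+\kappa(L+\log\ell_k)$ and the definition of $Y$. Moreover, $\sum_{j\le J}j^2\le(1+\eta)\sum_{j<J}j^2+\kappa$ and $\sum_{j<j_0}j^2\le j_0^3$. Thus
$$L\sum_{j\le J_K}j^2\le\gamma_\eta\log K+\kappa LW,\qquad\gamma_\eta=\frac{(1+\eta)(1+2\eta)}{(1-\eta)^2}.\tag{9}$$
This also holds when $J<j_0$. The blocks before $j_0$ cost at most $3BINLj_0^4\le\kappa LW$. So all planning steps together cost at most $C_\eta\gamma_\eta\log K+\kappa LW$.

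*Step 4: the remaining steps.* A survey or search at step $k$ requires the planning budget to be exhausted, so $\rho\sqrt{Lk}\le3INLJ_k^4$. Put $t=k/L$, and note that $(\log k)/L\le1+\log(1+t)$. Applying (9) at step $k$ yields
$$\sqrt t\le\kappa\big(\log(1+t)+W\big)^{4/3}.$$
Since $W\ge1$, this forces $k\le\kappa LW^3$. Survey and search steps therefore cost at most $\kappa LW^3$, and commit steps cost at most $B\mathcal M$. Finally, choose $\eta$ with $C_\eta\gamma_\eta\le C^\star+\zeta$. □

Combining the two lemmas with Proposition 1 gives the main result.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 has the following properties.*

*(i) It is $\delta$-safe.*

*(ii) Suppose that $\phi\in\Phi$ has margin $\epsilon$, and put*
$$\mathcal B_K=20\sqrt{\bar vI\alpha LK}+B\Big(2\rho\sqrt{LK}+\frac{N^2n_\epsilon^2}{\rho^2L}+\alpha I+2\Big).$$
*For each $K$, we have $\mathbb P(R_K\le\mathcal B_K)\ge1-\delta$ and $\mathbb ER_K\le65\,\mathcal B_K$.*

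*(iii) Suppose that $\phi$ is generic. For each $\zeta>0$ there is a constant $\kappa$, independent of $K$ and $\delta$, such that*
$$\mathbb ER_K\le\big(C^\star(\phi)+\zeta\big)\log K+\kappa\log(e/\delta).$$
*For fixed $\delta$, we also have $\limsup_KR_K/\log K\le C^\star(\phi)$ almost surely.*

*Proof.* (i) Every post used belongs to some $\mathcal S_k$. By Proposition 2(i), all such posts are safe when $X=1$, which has probability at least $1-\delta/4$.

(ii) Proposition 1(ii) gives $\mathbb E[2I\sum_{k\le K}E_k]\le4\delta\sqrt{\bar vIK}$. By Markov's inequality, this sum is at most $8\sqrt{\bar vIK}\le4\sqrt{\bar vI\alpha LK}$ except with probability $\delta/2$. Also $X=1$ and $\mathcal M=0$ except with probability $\delta/4+\delta/32$. Lemma 3 now gives the first claim. The second follows by taking expectations in Lemma 3, since Proposition 1(i) gives $\mathbb EX^8\le65$.

(iii) By Proposition 1, $\mathbb EW^3$ and $\mathbb E\mathcal M$ are bounded by absolute constants. Both claims follow from Lemma 4. □

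**Remark 3.** With $\rho=\sqrt{\alpha/I}$, the leading term in (ii) is of order $(\sqrt{\bar v}+\max\phi)\sqrt{I\alpha K\log(N/\delta)}$. This replaces the term of order $N^{3/2}\sqrt K\log K$ in [4].

## 5. Lower Bounds

In this section, we show that the constant in Theorem 1(iii) is optimal, and that the margin term in Theorem 1(ii) is nearly so. Both arguments use a standard change of measure.

**Lemma 5.** *Let $\tau\le K+1$ be a stopping step, where $\{\tau=k\}$ is decided once $\mathbf p_k$ is chosen. Let $\Omega$ be an event decided at that moment, on which $\|\psi-\phi\|^2_{T_\tau}\le d$. Then, for every $\lambda>0$,*
$$\mathbb P_\phi(\Omega)\le e^{\lambda d}\,\mathbb P_\psi(\Omega)^{\lambda/(1+\lambda)}.$$

*Proof.* Let $G_k$ be the likelihood ratio of $\phi$ to $\psi$ for the data before step $k$. By the Gaussian moment formula, $G_k^\lambda\exp(-\lambda(1+\lambda)\|\psi-\phi\|_{T_k}^2)$ is a mean-one martingale under $\phi$. Optional stopping gives $\mathbb E_\phi[\mathbb 1_\Omega G_\tau^\lambda]\le e^{\lambda(1+\lambda)d}$. Also $\mathbb E_\phi[\mathbb 1_\Omega G_\tau^{-1}]=\mathbb P_\psi(\Omega)$. Hölder's inequality with exponents $1+\lambda$ and $(1+\lambda)/\lambda$ completes the proof. □

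### 5.1. Optimality of the Constant

Call a family of policies $(\pi_K)$ *consistent* if $\pi_K$ has $\mathbb E_\psi R_K\le K^{o(1)}$ on every generic field $\psi$.

**Theorem 2.** *Let $(\pi_K)$ be consistent, and let each $\pi_K$ be $\delta_K$-safe. For every generic $\phi$ and every $0\le C<C^\star(\phi)$,*
$$\mathbb P_\phi(R_K\le C\log K)\le\delta_K+o(1).$$

*Proof.* We first show that the policy leaves $\mathcal A$ with probability at most $\delta_K$. If $\mathcal R(\mathcal A)\ne\mathcal E$, no agent is free, so some positive value is unsafe for every agent. Let $\phi'$ equal $\phi$ on $\mathcal R(\mathcal A)$ and take that value on any other cell. Since no margin of $\phi$ vanishes, every post outside $\mathcal A$ is unsafe under $\phi'$. The two fields generate the same data until such a post is chosen, which proves the claim.

The set $\mathcal X=\{x\in\mathbb R_+^{\mathcal A^-}:\sum_a\Delta_ax_a\le C\}$ is compact. Each $x\in\mathcal X$ has $\|\psi-\phi\|_x<1$ for some $\psi\in\Lambda$. Positive margins survive small perturbations, so $\Lambda$ is relatively open among the fields of $\Phi$ that agree with $\phi$ on $\mathcal R(P^\star)$. Generic fields are dense among these, so we may take $\psi$ generic. By compactness, there are generic $\psi_1,\dots,\psi_m\in\Lambda$ and $\theta<1$ with
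$$\min_l\|\psi_l-\phi\|_x^2\le\theta\qquad\forall x\in\mathcal X .$$

Let $\Omega$ be the event that the first $K$ configurations lie in $\mathcal A$ and $R_K\le C\log K$. On $\Omega$, Lemma 1 shows that $(T_{K+1}(a)/\log K)_{a\in\mathcal A^-}\in\mathcal X$. Posts located in $P^\star$ do not distinguish $\psi_l$ from $\phi$. So $\Omega$ is covered by the events
$$\Omega_l=\Omega\cap\{\|\psi_l-\phi\|^2_{T_{K+1}}\le\theta\log K\}.$$

On $\Omega$, all agents are in $P^\star$ at all but $\mathcal O(\log K)$ steps. Under $\psi_l$, each such step costs at least $F^\star(\psi_l)-F^\star(\phi)>0$. Consistency and Markov's inequality give $\mathbb P_{\psi_l}(\Omega)\le K^{-1+o(1)}$. Choose $\lambda>0$ with $\theta(1+\lambda)<1$. By Lemma 5,
$$\mathbb P_\phi(\Omega_l)\le K^{\lambda\theta-\lambda/(1+\lambda)+o(1)}\to0 .$$
Adding the probability of leaving $\mathcal A$ proves the theorem. □

Theorems 1(iii) and 2 immediately give the following.

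**Corollary 1.** *Let $\delta_K\to0$ and $\log(1/\delta_K)=o(\log K)$. On every generic field, Algorithm 1 with $\delta=\delta_K$ and fixed $\rho$ satisfies*
$$\lim_{K\to\infty}\frac{\mathbb ER_K}{\log K}=C^\star(\phi).$$
*Every consistent $\delta_K$-safe family has $\liminf_K\mathbb ER_K/\log K\ge C^\star(\phi)$ on every generic field.*

For fixed $\delta$, the upper and lower bounds on expected regret differ by the factor $1-\delta$.

### 5.2. The Price of an Unknown Margin

Consider a *corridor* with cells $1,\dots,N$, where $N\ge4$ and $\mathcal R(s)=\{s-1,s,s+1\}\cap\mathcal E$. One agent starts at cell 1, with $b_1=c=1$ and identity noise covariance. For $0<\epsilon\le1/2$, let $\phi^-$ be any field with
$$\phi^-(1)\in[3,4],\qquad\phi^-(s)\in[1+\epsilon,1+2\epsilon]\quad(s\ge2).$$
Let $\phi^+$ agree with $\phi^-$ except that $\phi^+(N)\in[5,6]$.

**Theorem 3.** *Let $\delta\le1/64$. For every $K$, every $\delta$-safe policy on the corridor satisfies*
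$$\mathbb E_{\phi^+}R_K\ge\frac K2\qquad\text{or}\qquad\mathbb E_{\phi^-}R_K\ge\Gamma:=\frac{(N-3)\log(1/\delta)}{432\,\epsilon^2}.$$

*Proof.* Let $\tau_s$ be the first step at which the agent's position is at least $s$, and put $n_0=\log(1/\delta)/(54\epsilon^2)$. For $3\le s\le N-1$, let $\Omega_s$ be the event that $\tau_s\le K$ and cell $s-1$ was occupied at most $n_0$ times before $\tau_s$.

Let $\psi$ equal $\phi^-$ below $s$ and $1-\epsilon$ from $s$ on. Safety gives $\mathbb P_\psi(\Omega_s)\le\delta$. Before $\tau_s$, the only changed cell that can be read is $s$, and only from $s-1$. Thus on $\Omega_s$,
$$\|\psi-\phi^-\|^2_{T_{\tau_s}}\le\tfrac92\epsilon^2n_0=\tfrac1{12}\log(1/\delta).$$
Lemma 5 with $\lambda=3$ gives $\mathbb P_{\phi^-}(\Omega_s)\le\sqrt\delta\le1/8$. By Markov's inequality, fewer than half of these $N-3$ events occur with probability at least $3/4$.

Cell $N$ is unread before $\tau_{N-1}$, so $\mathbb P(\tau_{N-1}\le K)$ is the same under $\phi^+$ and $\phi^-$. If it is at most $1/2$, the first alternative holds. Otherwise, with probability at least $1/4$ under $\phi^-$, the agent spends at least $(N-3)n_0/2$ steps outside cell 1. Each costs at least one, which gives the second alternative. □

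**Corollary 2.** *The following hold on the corridor.*

*(i) Let $\delta\le1/64$ and $A>0$. Suppose that a $\delta$-safe policy has $\mathbb ER_K\le A\sqrt K+g(\epsilon)<\infty$ for all $K$, all $\epsilon>0$, and all fields with margin $\epsilon$ and values at most 6. Then*
$$\liminf_{\epsilon\to0}\epsilon^4g(\epsilon)\ge\frac18\Big(\frac{(N-3)\log(1/\delta)}{432A}\Big)^2 .$$

*(ii) If $\limsup_K\log(1/\delta_K)/\log K>0$, then no $\delta_K$-safe family has $\mathbb ER_K\le(C^\star(\phi)+o(1))\log K$ on every generic field.*

*Proof.* (i) The optimum of $\phi^-$ is the initial post, so $\mathbb E_{\phi^-}R_K\le A\sqrt K+g(1)$. Take $K=\lfloor(\Gamma/(2A))^2\rfloor$. For small $\epsilon$ this bound is below $\Gamma$. Since $\phi^+$ has margin $\epsilon$, Theorem 3 gives $g(\epsilon)\ge K/2-\Gamma/2$, and the claim follows.

(ii) Choose $\phi^\pm$ generic. For $\phi^-$, each $\psi\in\Lambda$ raises some cell $s\ge3$ by at least one. So the constant weight 2 is feasible in (5), and $C^\star(\phi^-)\le6N$ for every $\epsilon$. A family with the stated guarantee has $\mathbb E_{\phi^+}R_K<K/2$ for large $K$. For small enough $\epsilon$, Theorem 3 then gives $\limsup_K\mathbb E_{\phi^-}R_K/\log K>6N$, a contradiction. □

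**Remark 4.** For these fields and $\rho\ge\sqrt N$, Theorem 1(ii) gives $A=\Theta(\rho\sqrt L)$ and $g(\epsilon)=\mathcal O(N^2n_\epsilon^2/A^2+N)$. As $\epsilon\to0$, this matches Corollary 2(i) in $N$, $A$ and $\epsilon$, up to replacing $\log(1/\delta)$ by $\log(N/\delta)+\log\log(1/\epsilon)$.

## 6. Conclusion

For sources reachable through strictly safe cells, PlanSearch improves the $\mathcal O(\sqrt K\log K)$ bound of [4] to $\mathcal O(\sqrt K)$ on all fields and to $(C^\star+o(1))\log K$ on generic fields. The constant is optimal among safe consistent policies when the risk vanishes more slowly than every negative power of $K$. The quartic cost of an unknown margin is unavoidable in general.

Our guarantees are statistical: we do not bound the running time of the commit test or of program (7). The optimal regret under polynomially small risk and the exact constant on non-generic fields remain open.
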